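# The Approximation Exponent of the Symmetric Metric Precedence Constrained Generalized TSP Is 1/2 under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precedence Constrained Generalized Traveling Salesman Problem (PCGTSP) asks for a cheapest tour that visits one node in each of $m$ clusters of an $n$-node graph and respects a partial order on the clusters. We determine how well it can be approximated, as a power of $m$, when the costs form a symmetric metric. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $O(m^{1/2+\varepsilon})$-approximation for arbitrary clusters and orders. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that no polynomial-time algorithm has ratio $m^{1/2-\varepsilon}$, even if the order consists of disjoint chains and the metric has two nonzero distances. In the hard instances, $n$ is superpolynomial in $m$, but the bound survives any polylogarithmic factor in $n$. The same exponent holds for the Loading Time Scheduling Problem in terms of the number of tasks.

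## 1 Introduction

The PCGTSP arises in sheet cutting and coordinate measuring. A tool has to perform a set of operations, each available at several positions, and some operations must wait for others. Travel costs are then naturally symmetric and satisfy the triangle inequality.

Research on the problem has concentrated on exact methods. Salman et al. (2020) designed a branch-and-bound algorithm. Khachai et al. (2022) extended the polyhedral theory of Balas et al. (1995) and developed formulations and branch-and-cut algorithms. They point out that the difficulty of an instance is governed mainly by the number $m$ of clusters, and they compare formulations by the lower bounds they deliver. This raises a basic question: as a function of $m$, how close can an efficiently computed tour and an efficiently computed lower bound be guaranteed to be?

The closest published results known to us fall into three groups.

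(i) *Special orders.* For singleton clusters, constant ratios are known when the constraints form one chain (Armbruster et al. (2024); Böhm et al. (2024)). For $\ell$ chains, Armbruster et al. obtain a ratio of about $\ell$. They note that essentially no positive results are known for general orders.

(ii) *Hardness.* Charikar et al. (1997) exclude a ratio that is a power of $\log n$, unless NP has quasi-polynomial algorithms. Like Jiang and Li (1995) for common supersequences, they amplify a small gap by taking products of instances.

(iii) *Loading times.* Bhatia et al. (2000) study a scheduling problem that amounts to the PCGTSP in a star metric. They obtain a ratio equal to the number of machines, and a conditional lower bound that is a small power of this number.

This paper makes three contributions.

(i) We give an $O(m^{1/2+\varepsilon})$-approximation for the symmetric metric PCGTSP. To our knowledge, no ratio sublinear in $m$ was known.

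(ii) Under the randomized ETH, we show that the exponent $1/2$ is optimal. This is the main result. Its proof needs chains whose number and length are both about as large as the gap itself.

(iii) We derive the same exponent for loading time scheduling. We also observe that without symmetry the exponent of the metric PCGTSP is $1$, unless P = NP.

Section 2 states the problem and the results. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 gives consequences and treats asymmetric costs, and Section 6 concludes.

## 2 Problem statement

An instance consists of

- a set $V$ of $n$ nodes with nonnegative rational costs $c(u,v)$, where $c(v,v)=0$;
- a partition of $V$ into nonempty clusters $C_1,\dots,C_m$, $m\ge2$, where $C_1$ is the depot;
- a strict partial order $\prec$ on $\mathcal P=\{C_2,\dots,C_m\}$.

A feasible tour starts at a node of $C_1$, visits one node of every other cluster in an order extending $\prec$, and returns to its start. We denote the least cost of such a tour by OPT. The instance is *metric* if $c$ satisfies the triangle inequality, and *symmetric* if $c(u,v)=c(v,u)$ for all $u,v$.

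### 2.1 Preliminaries

Logarithms are binary, and $[k]=\{1,\dots,k\}$. We use three known results.

**Group Steiner trees.** Given an edge-weighted graph with $p$ vertices, a root and $k$ vertex groups, one seeks a cheapest tree that contains the root and meets every group. For fixed $\varepsilon>0$, there is a deterministic polynomial-time $O(k^\varepsilon)$-approximation (Charikar et al. (1999)). There is also a randomized polynomial-time algorithm of expected ratio $O(\log^2p\,\log(k+1))$ (Garg et al. (2000), with Fakcharoenphol et al. (2004)).

**Ellipsoid method.** Suppose a rational polytope is defined by inequalities of polynomial encoding length and is given by a separation oracle. Then its emptiness can be decided deterministically in oracle-polynomial time (Grötschel et al. (1988)).

**Short PCPs** (Ben-Sasson and Sudan (2008); Dinur (2007); see Dinur and Manurangsi (2018), Theorem 6). There are constants $\Delta,\gamma_0>0$ such that a 3-CNF formula with $n_0$ clauses can be transformed in polynomial time into an equisatisfiable 3-CNF formula $\Phi$ with the following properties. It has $N\le n_0(\log n_0)^{O(1)}$ variables, each occurring in at least one and at most $\Delta$ clauses. If $\Phi$ is unsatisfiable, every assignment violates at least $\gamma_0N$ clauses.

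The *randomized ETH* asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT with $n_0$ clauses in time $O(2^{\delta n_0})$ (cf. Impagliazzo et al. (2001)).

### 2.2 Main results

**Theorem 1.** *For every fixed $\varepsilon>0$, the symmetric metric PCGTSP has a deterministic polynomial-time $O(m^{1/2+\varepsilon})$-approximation. It also has a randomized polynomial-time algorithm of expected ratio $O(\sqrt m\,\log^2m\,\log^2n)$.*

**Theorem 2.** *Assume the randomized ETH, and fix $0<\varepsilon<1/2$ and $b\ge0$. No randomized polynomial-time algorithm approximates the symmetric metric PCGTSP within $m^{1/2-\varepsilon}(\log n)^b$ with probability at least $2/3$. This holds even if the depot is a single node, $\prec$ is a disjoint union of chains, and all costs between distinct nodes are $1$ or $m$.*

## 3 Approximation algorithm

We divide the order into about $\sqrt m$ layers and serve each layer by one group Steiner tree. A layer consists of pieces, and the clusters of a piece should be close to each other along an optimal tour. Since that tour is unknown, we construct a small family of divisions that contains a suitable one for every tour.

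### 3.1 Layerings

Call $\mu:\mathcal P\to[0,1]$ *monotone* if $C\prec C'$ implies $\mu(C)\le\mu(C')$. Such functions form a polytope $\mathcal O$. Put $h=\lceil\sqrt m\rceil$.

A *layering* is a partition of $\mathcal P$ into *pieces*, grouped into a sequence of *layers*, such that

- no cluster precedes a cluster of an earlier layer;
- clusters in different pieces of one layer are incomparable.

Each piece $K$ has a *centre* $z_K\in K$. The following construction adapts the ball growing used for network decompositions (Awerbuch (1985); Linial and Saks (1993)).

**Lemma 3.** *For a rational $\mu\in\mathcal O$, one can find in polynomial time a layering with $O(\sqrt m\log m)$ layers and a linear form $g$ with polynomially bounded integer coefficients such that*
$$g(\mu)\le B:=\left\lceil \frac{m(2\log m+1)}{h}\right\rceil,\qquad 
g(\tau)\ge\sum_K\sum_{C\in K}|\tau(C)-\tau(z_K)|\quad(\tau\in\mathcal O).\tag{1}$$

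*Proof.* Partition $\mathcal P$ into at most $h+1$ slabs according to $\lfloor h\mu(C)\rfloor$, and process them in increasing order. Let $U$ be the unassigned part of the current slab.

To form a layer, set $R=U$ and repeat the following step until $R$ is empty. Let $\downarrow$ and $\uparrow$ denote downward and upward closure within $R$. Choose $z\in R$ and put
$$X_0={\downarrow}\{z\},\qquad X_{j+1}={\downarrow\uparrow}X_j .$$
Take the first $j$ with $|X_{j+1}|\le2|X_j|$, so that $j\le\log m$. Make $K=X_j$ a piece with centre $z$, and delete ${\uparrow}K$ from $R$.

The set $R$ stays downward closed in $U$. Hence the pieces are disjoint downward closed subsets of $U$, and so are mutually incomparable. Since $|{\uparrow}K|\le2|K|$, they cover at least half of $U$. Remove them from $U$ and form the next layer. A slab is exhausted after at most $\log m+1$ layers.

Each $C\in K$ is joined to $z_K$ by a path of at most $2\log m+1$ comparable pairs within its slab. Fix such a path for every $C$. Let $g(\tau)$ be the sum of $\tau(C'')-\tau(C')$ over all pairs $C'\prec C''$ on these paths, with multiplicity. For $\tau=\mu$, each term is at most $1/h$. For monotone $\tau$, all terms are nonnegative, and the triangle inequality gives the second part of (1). □

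**Lemma 4.** *One can compute in polynomial time a family of layerings, each with $O(\sqrt m\log m)$ layers, such that for every $\tau\in\mathcal O$ some member satisfies*
$$\sum_K\sum_{C\in K}|\tau(C)-\tau(z_K)|\le B+1.\tag{2}$$

*Proof.* Let $P$ be the set of $\tau\in\mathcal O$ with $g(\tau)\ge B+1$ for all of the finitely many forms that Lemma 3 can produce. Every rational point $\mu$ can be separated from $P$, either by an inequality of $\mathcal O$ or by the form produced for $\mu$. So $P$ is empty, and the ellipsoid method reports this after polynomially many oracle calls.

Let $P'$ be the subset of $\mathcal O$ defined by only the inequalities returned in this run. All oracle answers are also valid for $P'$, so $P'$ is empty too. Thus every $\tau\in\mathcal O$ has $g(\tau)<B+1$ for some returned form. By (1), the corresponding layerings are as required. □

### 3.2 Routing

*Proof of Theorem 1.* We try every depot node $v_1$ and every layering of Lemma 4, and keep the cheapest tour. For a piece $K$ and a node $v$, put
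$$r_K(v)=\sum_{C\in K}\min_{u\in C}c(v,u).$$

For each layer, build the following group Steiner instance with root $v_1$. Start from the complete graph on $V$. For each piece $K$ of the layer and each $v\in V$, attach a leaf $(K,v)$ to $v$ by an edge of cost $r_K(v)$. The leaves of one piece form a group.

Compute a $\varphi$-approximate tree and walk around it. At one leaf $(K,v)$ of each group, replace the leaf edge by round trips from $v$ to the nearest nodes of the clusters of $K$, in an order extending $\prec$. This walk costs at most twice as much as the tree. Concatenating the walks of all layers and taking shortcuts gives a feasible tour.

Now fix an optimal tour and let $v_1$ be its depot node. Let $v^*(C)$ be its node in $C$. Let $\tau(C)\cdot\mathrm{OPT}$ be the cost accumulated on arrival there, with $\tau=0$ if $\mathrm{OPT}=0$. Then $\tau\in\mathcal O$, and by symmetry and the triangle inequality,
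$$c(v^*(C),v^*(C'))\le|\tau(C)-\tau(C')|\cdot\mathrm{OPT}.$$

Take a layering that satisfies (2). For each layer, the optimal tour together with the leaves $(K,v^*(z_K))$ contains a feasible group Steiner tree. Over all layers, these leaves cost at most $(B+1)\mathrm{OPT}$. The resulting tour therefore costs $O(\varphi\sqrt m\log m)\cdot\mathrm{OPT}$. The two choices of $\varphi$ from Subsection 2.1 give the two claims. □

## 4 Lower bound

We prove Theorem 2 in two stages. First we construct a random test that a short list of partial assignments passes if $\Phi$ is satisfiable, but that even a much longer list usually fails otherwise. Then we turn each sampled test into a chain of clusters and extract a passing list from any cheap tour.

Several ideas come from earlier work. Assignments to random subsets, and their comparison along disjoint walks, follow Dinur and Manurangsi (2018). Lemma 6 is a variant of their agreement argument that allows many assignments per subset. Our chains are nested as in the products of Bhatia et al. (2000). The accounting of information over the levels of a tree is inspired by Karchmer and Wigderson (1990).

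### 4.1 Random subsets

Let $\Phi$ be the formula of Subsection 2.1. Fix an integer $t\ge10$ and the constants
$$d=t^2,\qquad T=t^d,\qquad \kappa=T+t,\qquad J=100\kappa,\qquad r=2^JT.$$
Throughout, $N$ is sufficiently large in terms of $t$, and hidden constants may depend on $t$. Put
$$Q=\lceil N^{1/t}\rceil,\qquad q=\lceil N^{0.1}\rceil,\qquad \eta=2^{-\lfloor(\log N)/(60r)\rfloor}.$$

We call the elements of $[N]$ *names*. For every name $x$, form a set $D_x$ of variables by including each variable independently with probability $\eta$. For a set or tuple $S$ of names, let $D(S)=\bigcap_{x\in S}D_x$. A set of variables *contains* a clause if it contains all variables of that clause.

**Lemma 5.** *With probability $1-o(1)$, the following hold.*

(a) *$|D_x|\le2\eta N$ for every $x$.*

(b) *For any pairwise disjoint nonempty sets $S_1,\dots,S_q$ of at most $r$ names each, all but at most $q$ clauses are contained in some $D(S_j)$. In particular, at most $3q$ variables lie outside $\bigcup_jD(S_j)$.*

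*Proof.* Part (a) follows from the Chernoff bound. If (b) fails, then some $k=\lceil q/(3\Delta)\rceil$ variable-disjoint clauses are contained in no $D(S_j)$. For fixed sets and clauses, this has probability at most
$$(1-\eta^{3r})^{kq}\le\exp(-\Omega(N^{0.15})),$$
because $\eta^{3r}\ge N^{-0.05}$. The number of choices is at most $(N+1)^{rq}(\Delta N)^k=\exp(O(N^{0.1}\log N))$. □

From now on, the sets $D_x$ are fixed and satisfy (a) and (b). An assignment to a set of variables is *valid* if it satisfies all clauses contained in that set.

### 4.2 An agreement lemma

**Lemma 6.** *Consider a nonempty loopless multigraph with positive edge weights, no isolated vertices, and at most $N^\kappa$ vertices. Each vertex $\alpha$ carries a nonempty set $S_\alpha$ of names and a valid assignment $a_\alpha$ to $D(S_\alpha)$. Suppose that*

(i) *each edge $e=\alpha\beta$ carries a set $S_e\supseteq S_\alpha\cup S_\beta$ of at most $T$ names, and $a_\alpha$ and $a_\beta$ agree on $D(S_e)$;*

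(ii) *for every vertex $\alpha$ and name $x$, an edge $e=\alpha\beta$ drawn at $\alpha$ in proportion to its weight has $x\in S_\beta\cup(S_e\setminus S_\alpha)$ with probability at most $N^{-0.4}$.*

*Then $\Phi$ is satisfiable.*

*Proof.* Call two vertices *close* if their assignments differ on at most $3q$ common variables, and *far* otherwise.

**Step 1: the ends of a suitable random walk are usually close.** Let $W_0,e_1,W_1,e_2,\dots$ be the stationary random walk on the graph. It is reversible. The conditional entropies $H_k=H(W_k\mid W_0)$ lie between $0$ and $\kappa\log N$. By telescoping, some $k\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
$$H_{2k}-H_k\le(\kappa/J)\log N.\tag{3}$$

For a walk of length $2k$ from $\alpha$ to $\beta$, define its *trace* as $R=\bigcup_eS_e\setminus(S_\alpha\cup S_\beta)$, where $e$ ranges over its edges. Then $|R|\le r$. By (i), $a_\alpha$ and $a_\beta$ agree on their common variables in $D(R)$, and on all common variables if $R$ is empty.

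Suppose $\alpha$ and $\beta$ are far. Then no trace is empty, and by Lemma 5(b) there are no $q$ pairwise disjoint traces. Let $Z(\alpha,\beta)=Z(\beta,\alpha)$ be the union of a maximal family of disjoint traces. This set has at most $qr$ names, avoids $S_\alpha\cup S_\beta$, and meets every trace. For close pairs, put $Z(\alpha,\beta)=\varnothing$.

Let $Y=(e_1,\dots,e_k)$, and let $\mathcal E$ be the event that $S_{e_1}\cup\dots\cup S_{e_k}$ meets $Z(W_0,W_{2k})$. By the Markov property and stationarity,
$$I(Y;W_{2k}\mid W_0)=H_{2k}-H_k .$$
This is the relative entropy between the true law of $(W_0,Y,W_{2k})$ and the law in which $Y$ and $W_{2k}$ are independent given $W_0$.

Under the latter law, $\mathcal E$ has probability at most $kqrN^{-0.4}\le N^{-1/4}$. Indeed, if a name of $Z(W_0,W_{2k})$ first appears in $S_{e_j}$, then it lies in $S_{e_j}\setminus S_{W_{j-1}}$, and (ii) applies.

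If an event has probabilities $p$ and $p'$ under two laws, their relative entropy is at least $p\log(1/p')-1$. So (3) gives
$$\Pr[\mathcal E]\le4\kappa/J+o(1).$$
By reversibility, the same bound holds for the last $k$ edges. If $W_0$ and $W_{2k}$ are far, one of these two events occurs. Hence they are far with probability at most $0.08+o(1)\le1/8$.

**Step 2: decoding.** Fix a value of $W_k$ for which this conditional probability is at most $1/8$. Given this value, $W_0$ and $W_{2k}$ are independent with a common law $\nu$. By (ii), applied to the last step, each name belongs to $S_\beta$ with $\nu$-probability at most $N^{-0.4}$. Since $qTN^{-0.4}<1/2$, greedy selection shows the following.

(∗) Every vertex set of $\nu$-measure at least $1/2$ contains $q$ vertices with pairwise disjoint name sets.

Call $\alpha$ *central* if the vertices far from it have measure at most $1/4$. By Markov's inequality, central vertices have measure at least $1/2$.

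For two central vertices, (∗) gives $q$ vertices that are close to both and have disjoint name sets. By Lemma 5(b), their domains miss at most $3q$ variables. So the two central assignments differ on at most $3q+6q^2\le9q^2$ variables.

Finally, choose $q$ central vertices by (∗). Their assignments conflict on at most $5q^4$ variables, and all but $q$ clauses are contained in the domain of one of them. Any assignment that follows them on the conflict-free variables violates at most $q+5\Delta q^4=O(N^{0.4})$ clauses. This is less than $\gamma_0N$, so $\Phi$ is satisfiable. □

### 4.3 Tests

A *site* is a triple $\lambda=(x,a,s)$, where $x$ is a name, $a$ is a valid assignment to $D_x$, and $s=(s_1,\dots,s_d)\in\mathbb Z_Q^d$. A *list* is a set of sites.

Take the complete $t$-ary tree of height $d$, which has $T$ leaves. Let $L(v)$ be the set of leaves below a vertex $v$. Let $i^l$ be the ancestor of leaf $i$ at height $l$, with $i^0=i$.

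A random *test* $(\xi,\theta)$ is drawn as follows.

- Each leaf $i$ receives an independent uniform name $\xi_i$. We write $\xi_v=(\xi_i)_{i\in L(v)}$.
- Each internal vertex $v$ receives an independent uniform function $\theta_v:\{0,1\}^{D(\xi_v)}\to\mathbb Z_Q$.

If $v$ has height $l\ge1$ and the name of $\lambda=(x,a,s)$ occurs in $\xi_v$, put
$$\operatorname{val}_v(\lambda)=s_l+\theta_v\big(a|_{D(\xi_v)}\big).$$

A *passing choice* from a list assigns to each leaf $i$ a site $\lambda_i=(\xi_i,a_i,s^i)$ of the list so that, for each internal $v$, the value $\operatorname{val}_v(\lambda_i)$ is the same for all $i\in L(v)$. The list *passes* the test if such a choice exists.

Two values can be equal because the restricted assignments coincide, or by chance. We treat chance first. Let $\Gamma$ be a set of pairs $(i,l)$ with $i$ a leaf and $l\in[d]$. A passing choice is *$\Gamma$-separated* if $a_i$ and $a_{i'}$ differ on $D(\xi_v)$ whenever

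- $i$ and $i'$ lie below different children of a vertex $v$ of height $l$, and
- both $(i,l)$ and $(i',l)$ belong to $\Gamma$.

**Lemma 7.** *Fix $\xi$, a list of at most $N^{t-4}$ sites, and a set $\Gamma$ in which every leaf occurs at least $d-2t$ times. The probability over $\theta$ that a $\Gamma$-separated passing choice exists is $O(1/N)$.*

*Proof.* We first use colour coding (Alon et al. (1995)) to make sibling subtrees independent. For each child $u$ of each internal vertex $v$, draw an independent uniform function $\theta^*_u:\{0,1\}^{D(\xi_v)}\to\mathbb Z_Q$. For each argument $y$, draw an independent uniform child $\chi_v(y)$ of $v$, and set $\theta_v(y)=\theta^*_{\chi_v(y)}(y)$. Then $\theta$ has the correct law and is independent of $\chi$.

If a separated passing choice exists, fix one as a function of $\theta$. Consider the requirements
$$\chi_{i^l}\big(a_i|_{D(\xi_{i^l})}\big)=i^{l-1}\qquad((i,l)\in\Gamma).$$
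They are compatible by separation, so they all hold with probability at least $t^{-dT}$. In that case, there are residues $p_v$ with
$$s^i_l+\theta^*_{i^{l-1}}\big(a_i|_{D(\xi_{i^l})}\big)=p_{i^l}\qquad((i,l)\in\Gamma).\tag{4}$$
It therefore suffices to show that (4) is solvable with probability at most $1/N$.

Let $v$ have height $l$. For each $i\in L(v)$, let $\mathcal L_i$ be any list of sites named $\xi_i$. Let $F_v$ be the probability that sites $\lambda_i\in\mathcal L_i$ and residues can be chosen to satisfy the equations (4) with $i\in L(v)$ and levels at most $l$. Let $f_l(i)$ count the pairs $(i,k)\in\Gamma$ with $k\le l$. We claim that
$$F_v\le Q^{l/t}\prod_{i\in L(v)}\big(|\mathcal L_i|\,Q^{-f_l(i)}\big)^{1/t^l}.\tag{5}$$

This is clear for $l=0$. For $l\ge1$, fix $p_v$. For each $(i,l)\in\Gamma$, discard the sites of $\mathcal L_i$ that violate the equation of level $l$. This divides the expected size of $\mathcal L_i$ by $Q$. The events that remain for the $t$ children are independent.

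For a child $u$, apply the induction hypothesis with $\theta^*_u$ fixed. Then average over $\theta^*_u$, using Hölder's inequality for the $t^{l-1}$ factors. The event for $u$ has probability at most
$$Q^{(l-1)/t}\prod_{i\in L(u)}\big(|\mathcal L_i|\,Q^{-f_l(i)}\big)^{1/t^{l-1}}.$$
Multiplying over the children and summing over the $Q$ values of $p_v$, we bound $F_v$ by the $t$-th power of the right side of (5). Since $F_v\le F_v^{1/t}$, the claim follows.

At the root, (5) is at most $Q^{t}N^{t-4}Q^{2t-t^2}\le N^{t-4}N^{3-t}=1/N$. □

**Lemma 8.** *If $\Phi$ is unsatisfiable, every list of at most $N^{t-4}$ sites passes a random test with probability $o(1)$, uniformly over the lists.*

*Proof.* Fix a passing choice for each test that the list passes. For the other tests, put $\lambda_i=\bot$ for all $i$. Each $\lambda_i$ is now a random variable. Let $\gamma=1/\log N$.

**Step 1: few levels reveal much about the names.** Let $\pi_{i,l}$ be the conditional probability, given $\xi_{i^l}$, of the value that $\lambda_i$ actually takes. Summing over the possible values of $\lambda_i$ gives
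$$\Pr\Big[\pi_{i,0}<\frac{\gamma}{N^{t-4}+1}\Big]\le\gamma,\qquad \Pr[\pi_{i,l}<\gamma\,\pi_{i,l-1}]\le\gamma .$$
With probability $1-O(\gamma)$, none of these events occurs for any $i$ and $l$.

Call $(i,l)$ *good* if $\pi_{i,l}\le\sqrt N\,\pi_{i,l-1}$. If none of the above events occurs and leaf $i$ has $k$ levels that are not good, then
$$1\ge\pi_{i,d}\ge N^{k/2}\gamma^{d+1}/(N^{t-4}+1).$$
Hence $k\le2t$.

**Step 2: good pairs are usually separated.** Fix a vertex $v$ of height $l$, distinct children $u,u'$, and leaves $i\in L(u)$, $i'\in L(u')$. Let $E$ be the event that the test is passed, $(i,l)$ and $(i',l)$ are good, and $a_i$ and $a_{i'}$ agree on $D(\xi_v)$. We show that $\Pr[E]<\gamma$.

Suppose otherwise, and form a bipartite multigraph. Its left vertices are the values of $(\xi_u,\lambda_i)$ that occur with $E$, and its right vertices are those of $(\xi_{u'},\lambda_{i'})$. There are at most $2N^{T+t-4}\le N^\kappa$ vertices. Let $M(\alpha)$ be the unconditional probability of the value $\alpha$.

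Each value of $(\xi_v,\lambda_i,\lambda_{i'})$ that occurs with $E$ gives an edge. Its weight is the probability that this value and $E$ both occur, so the total weight is $\Pr[E]$.

A left vertex carries the names in $\xi_u$ and the assignment $a_i|_{D(\xi_u)}$, and a right vertex is treated likewise. An edge carries the names in $\xi_v$. Thus condition (i) of Lemma 6 holds.

Consider a left vertex $\alpha$ and a fixed extension $\xi_v$ of its tuple $\xi_u$. Whether $(i,l)$ is good is determined by $\alpha$ and $\xi_v$. Hence the edges at $\alpha$ with this extension have total weight at most
$$\sqrt N\,M(\alpha)\Pr[\xi_v\mid\xi_u].$$
Consequently, the edges at $\alpha$ for which a given name occurs at a leaf of $L(v)\setminus L(u)$ have total weight at most $TN^{-1/2}M(\alpha)$. The same argument applies on the right.

Repeatedly delete any vertex whose current weighted degree is below $\gamma M(\alpha)/3$. The values $M(\alpha)$ sum to at most $2$, so we remove weight at most $2\gamma/3$, and a nonempty graph remains. It satisfies condition (ii), since $3TN^{-1/2}/\gamma\le N^{-0.4}$. By Lemma 6, $\Phi$ is satisfiable, which is a contradiction.

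**Step 3.** There are only constantly many events $E$. Outside an event of probability $O(\gamma)$, a passed test therefore has a $\Gamma$-separated passing choice, where $\Gamma$ is its set of good pairs and contains each leaf at least $d-2t$ times. Lemma 7 and a union bound over the at most $2^{dT}$ possible sets $\Gamma$ complete the proof. □

Draw $N^{t-3}$ independent tests. By Lemma 5(a), there are at most $N2^{2\eta N}Q^d\le2^{N/4}$ sites. So there are at most $2^{N^{t-3}/2}$ lists of size at most $N^{t-4}$. If $\Phi$ is unsatisfiable, each of them passes all the drawn tests with probability at most $2^{-N^{t-3}}$, by Lemma 8. This gives the following.

**Corollary 9.** *If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ no list of at most $N^{t-4}$ sites passes all the drawn tests.*

### 4.4 From tests to tours

We may assume that every $D_x$ has a valid assignment, since otherwise $\Phi$ is unsatisfiable. For each drawn test, create one cluster for every *address*
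$$(p_d,j_d,\dots,p_1,j_1)\in(\{0,\dots,Q-1\}\times[t])^d .$$
Order the clusters of one test lexicographically. They form a chain, and different chains are unrelated.

The indices $j_d,\dots,j_1$ describe a path from the root to a leaf $i$. The cluster contains its own copy of every site $\lambda$ that has name $\xi_i$ and satisfies
$$\operatorname{val}_{i^l}(\lambda)=p_l\qquad(l\in[d]).$$
We say that these sites *serve* the cluster. The cluster is nonempty, because $s$ can be chosen freely.

Add a single depot node. Since $Q^d=\Theta(N^t)$,
$$m=N^{t-3}(Qt)^d+1=\Theta(N^{2t-3}).$$
Distinct copies of one site are at distance $1$, and all other distinct nodes are at distance $m$. This is a symmetric metric.

A word over the sites is *feasible* if every cluster can be assigned a position whose site serves it, with positions nondecreasing along each chain. Let $\Lambda$ be the least length of a feasible word. A tour gives such a word by merging consecutive copies of the same site, and a word gives a tour by visiting the clusters in the order of their positions. Hence $\Lambda<m$ and
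$$m\Lambda\le\mathrm{OPT}\le m(\Lambda+2).\tag{6}$$

A *phase of height $l$* consists of the clusters of one chain with a given prefix $(p_d,j_d,\dots,p_{l+1},j_{l+1})$. It belongs to the tree vertex described by $j_d,\dots,j_{l+1}$. For $l\ge1$, it splits into $Q$ consecutive *rounds* according to $p_l$. Each round consists of $t$ phases of height $l-1$. A phase of height $0$ is a single cluster.

**Lemma 10.** *If $\Phi$ is satisfiable, then $\Lambda\le N(2Qt)^d=O(N^{t+1})$.*

*Proof.* Let $A$ be a satisfying assignment. Let the word $w_0(s_1,\dots,s_d)$ list the $N$ sites $(x,A|_{D_x},s)$. To define $w_l(s_{l+1},\dots,s_d)$, let $s_l$ run through $0,\dots,Q-1$ twice, and for each value write $t$ copies of $w_{l-1}(s_l,\dots,s_d)$.

Consider a phase of height $l$. For $k>l$, let $v_k$ be the ancestor of its vertex at height $k$, and put
$$s_k=p_k-\theta_{v_k}(A|_{D(\xi_{v_k})}).$$
We claim that $w_l(s_{l+1},\dots,s_d)$ serves the clusters of this phase in order.

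For $l=0$, this is the definition of serving. For $l\ge1$, the successive rounds require $Q$ cyclically consecutive values of $s_l$. These occur in order in the doubled sequence. By induction, the $t$ copies serve the $t$ phases of each round.

Thus the single word $w_d$, of length $N(2Qt)^d$, serves every chain. □

**Lemma 11.** *Some list of at most $\Lambda\cdot O(\log^{2d}N)/Q^d$ sites passes all the drawn tests.*

*Proof.* Fix a shortest feasible word and its assignment of positions. Regard the positions as lying in an interval of length $2^{\lceil\log m\rceil}$. To each round, associate the smallest dyadic interval that contains its positions.

Different rounds of one phase have different dyadic intervals. To see this, let $v$ be the vertex of the phase. Every site serving round $p$ has $\operatorname{val}_v=p$, so two rounds share no position. By monotonicity, their spans are disjoint. But the span of a round either equals its one-point dyadic interval or contains the two middle positions of its dyadic interval.

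Independently for each $l\in[d]$ and each dyadic interval, give the interval an $l$-mark with probability $\rho=2\ln m/Q$. Call a round of a height-$l$ phase *marked* if its interval has an $l$-mark. There are fewer than $m$ phases of positive height. So all of them have a marked round, except with probability at most $m(1-\rho)^Q\le1/m$.

Keep a position if, for every $l$, it lies in some $l$-marked interval. The expected number of kept positions is at most
$$\Lambda\big((\lceil\log m\rceil+1)\rho\big)^d.$$
By Markov's inequality, there is a marking in which every phase of positive height has a marked round and at most twice this many positions are kept. Let the list consist of the sites at these positions.

For a given test, choose a marked round of its whole chain. In each of the $t$ phases of that round, choose a marked round again, and continue down to height $0$. This selects one round for every internal tree vertex and one cluster for every leaf.

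The position of a selected cluster lies in a marked round at each level, so it is kept. The sites selected below an internal vertex $v$ all serve the round selected for $v$, so they have the same value $\operatorname{val}_v$. They form a passing choice. □

*Proof of Theorem 2.* Choose $t\ge10$ with $\varepsilon(2t-2)\ge b+5$. Construct the instance above, aborting if Lemma 5(a) fails. Put
$$U=m\big(N(2Qt)^d+2\big)=O(mN^{t+1}).$$

If $\Phi$ is satisfiable, then $\mathrm{OPT}\le U$ by (6) and Lemma 10. If it is not, then Lemma 5, Corollary 9 and Lemma 11 show that, with probability $1-o(1)$,
$$\mathrm{OPT}\ge m\Lambda=\Omega\big(mN^{2t-4}/\log^{2d}N\big)>N^{t-6}U.\tag{7}$$

We have $m\le N^{2t-2}$ and $\log n\le N$. Therefore
$$m^{1/2-\varepsilon}(\log n)^b\le N^{t-6}.$$
So an algorithm with this ratio distinguishes the two cases with bounded error.

The construction, including the tables of the functions $\theta_v$, takes time $2^{O(\eta N)}$. So does any polynomial-time algorithm run on its output. Since $\eta N=O(N^{1-1/(60r)})=o(n_0)$, we have decided the original formula in randomized time $2^{o(n_0)}$. This contradicts the randomized ETH. □

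## 5 Consequences and asymmetric costs

The gap (7) concerns the optimal value, so it also limits relaxations.

**Corollary 12.** *Under the randomized ETH, for no fixed $\varepsilon>0$ is there a polynomial-time computable lower bound that is always at least $\mathrm{OPT}/m^{1/2-\varepsilon}$ on symmetric metric instances. This covers every LP formulation whose relaxation can be solved in polynomial time.*

In the Loading Time Scheduling Problem, each task has a set of admissible machines, and the tasks are performed one at a time subject to a partial order. Machine $a$ incurs a loading time $\ell_a$ at the start of each of its runs. We minimize the total loading time.

**Corollary 13.** *For every fixed $\varepsilon>0$, loading time scheduling with $m$ tasks has a polynomial-time $O(m^{1/2+\varepsilon})$-approximation. Under the randomized ETH, it has no polynomial-time $m^{1/2-\varepsilon}$-approximation, even for unit loading times and disjoint chains.*

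*Proof.* Place machine $a$ on its own ray of a star, at distance $\ell_a/2$ from a central depot. A task becomes a cluster of copies of its admissible machines. The cost of a tour is then its total loading time, and Theorem 1 applies. For the lower bound, take the sites of Section 4 as machines and the non-depot clusters as tasks. The optimum is $\Lambda$. □

Symmetry is necessary for Theorem 1.

**Proposition 14.** *The metric PCGTSP with asymmetric costs has a polynomial-time $(m-1)$-approximation. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $m^{1-\varepsilon}$, even with clusters of at most three nodes and costs in $\{0,1\}$.*

*Proof.* Try every depot node $v_1$, and in each cluster choose a node $u$ that minimizes $c(v_1,u)+c(u,v_1)$. For the optimal depot node, each of these round trips costs at most OPT. Visiting the chosen nodes in an order extending $\prec$ gives the upper bound.

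For the lower bound, take $K$ copies of a 3-CNF formula with $k$ clauses. Each clause of each copy is a cluster whose nodes are its literals, and earlier copies precede later ones. Add a single depot node. Put $c(u,v)=0$ if

- $u$ is the depot, or
- $u$ lies in an earlier copy than $v$, or
- they lie in the same copy, and either they are the same literal or the variable of $u$ has a smaller index.

All other costs are $1$. The zero-cost relation is transitive, so the triangle inequality holds.

If the formula is satisfiable, visiting true literals in order of variable index within each copy gives a tour of cost $1$. Otherwise, the nodes chosen in each copy include two opposite literals, and the part of the tour between them has positive cost. Then $\mathrm{OPT}\ge K$. Since $m=Kk+1$, taking $K$ to be a large power of $k$ gives $K>m^{1-\varepsilon}$. □

## 6 Conclusion

Under the randomized ETH, the approximation exponent of the symmetric metric PCGTSP in the number of clusters is exactly $1/2$. Without symmetry it is $1$, unless P = NP.

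The lower bound uses large clusters. Its instances have $n$ superpolynomial in $m$, although $\log n\le m^\delta$ can be arranged for any fixed $\delta>0$. It therefore does not determine the best ratio in terms of $n$, for singleton clusters, or in the Euclidean plane. Theorem 1 applies in these cases, and we leave open whether it can be improved there.
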